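# Global Finite-Time Analysis of the Adaptive Modified Newton Algorithm for Slowly Varying Generalized Eigenproblems

Claude

*Autonomous unpublished manuscript*

The adaptive modified Newton algorithm of Yang et al. estimates a principal generalized eigenvector from two data streams. Its convergence theorem concerns a differential equation with exact, constant covariances, a simple largest eigenvalue, and a start that is not orthogonal to the solution. We analyze the recursion itself, with its projection approximation and fixed forgetting factors. The samples are independent in time and sub-Gaussian, one stream contains nondegenerate Gaussian noise, and both covariances may change by a relative amount $\nu$ per step. When the forgetting factors satisfy three inequalities, we prove high-probability error bounds from every nonzero start, without an eigenvalue gap. With tuned factors, the excess cost after $T$ samples in dimension $M$ is at most $\sqrt{M/T}+(M\nu)^{1/3}$ up to logarithmic factors, provided this bound is below the ratio of the smallest to the largest generalized eigenvalue. No estimator improves this worst-case rate by more than logarithmic factors.

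## 1. INTRODUCTION

Adaptive receivers often need the principal solution of

$$R_yw=\lambda R_xw,\tag{1}$$

where the $M\times M$ positive-definite covariances $R_y$ and $R_x$ are known only through samples. Yang et al. [1] showed that this solution minimizes

$$J(w)=w^HR_xw-\ln(w^HR_yw),\tag{2}$$

and derived an adaptive modified Newton algorithm. Their Theorem 3 proves convergence of an ordinary differential equation (ODE) attached to an idealized update. The implemented algorithm also has sampling noise, an estimated inverse covariance, the projection approximation of [2], and gains that do not vanish. These effects and the tracking ability were studied in [1] by simulation.

Later results cover parts of this problem. Nguyen and Yamada [3] analyze deterministic discrete-time versions of related quasi-Newton algorithms. For stationary random data, Gen-Oja [4] has squared error $O(\ln^3T/T)$ from a random start. It needs a gap, and its constants depend polynomially on the conditioning of $R_x$. Li and Jordan [5] obtain squared error $\tilde O(M/T)$ from a warm start, and $\tilde O(\sqrt{M/T})$ from any start by injecting noise. For canonical correlations, Gao et al. [6] need a gap and an eigenvalue estimate, while Arora et al. [7] solve a convex relaxation. For $R_x=I$, gap-free stationary rates are known [8, 9], and Bienstock et al. [10] give minimax rates under drift and a gap. We know of no global finite-time guarantee for a recursive algorithm when both matrices are unknown and drifting.

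We prove such a guarantee for the algorithm of [1], without modifying it. For independent sub-Gaussian samples with a Gaussian noise component, and for forgetting factors satisfying (7) below, Theorem 2 improves on the ODE theorem in four ways:

- It bounds the error of the actual iterates at every time between a transient and a given horizon.
- It allows both covariances to drift.
- It allows any multiplicity and arbitrarily small gaps.
- It allows every nonzero start, including a saddle point of $J$.

The conditioning of $R_x$ enters only through a logarithm. In the regime of Corollary 3, the rates are minimax optimal up to logarithms.

The algorithm stores $O(M^2)$ numbers, whereas [4–6] store $O(M)$. With quadratic memory one could also solve windowed eigenproblems repeatedly. Our result is that the Newton recursion reaches the minimax rate by itself, with no eigensolver, restart, or added noise.

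To leave saddle points we compare two runs, an idea of Jin et al. [11]. Here drift and estimation error can far exceed the noise that triggers the escape, and the two runs use different, data-dependent gains. We handle this by comparing the runs at equal accumulated gain.

Section 2 gives the signal model, Section 3 states the results, and Section 4 applies them. Section 5 concludes, and the appendices contain the proofs.

## 2. GENERALIZED EIGENDECOMPOSITION IN A TIME-VARYING ENVIRONMENT

### 2.1. Signal model

We observe $x_n,y_n\in\mathbb C^M$ for $1\le n\le T$, with positive-definite $R_{x,n}=Ex_nx_n^H$ and $R_{y,n}=Ey_ny_n^H$. The covariances at time 0 are defined to be those at time 1. Let $\lambda_{1,n}\ge\dots\ge\lambda_{M,n}$ be the generalized eigenvalues, and let $J_n$ be the cost (2) at time $n$. We assume the following.

**(A1)** The pairs $(x_n,y_n)$ are independent over $n$. For all $f\ne0$,
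$$E\exp\big(|f^Hx_n|^2/(Kf^HR_{x,n}f)\big)\le2,$$
and likewise for $y_n$. The two members of a pair may be dependent.

**(A2)** We have $y_n=y_n^0+\zeta_n$, where $\zeta_n$ is circular Gaussian, independent of $(x_n,y_n^0)$, with covariance at least $\sigma^2\lambda_{1,n}R_{x,n}$ for some $\sigma>0$.

**(A3)** Both covariance sequences satisfy $e^{-\nu}R_n\preceq R_{n+1}\preceq e^{\nu}R_n$.

Put

$$\rho=\max_n\sum_i\frac{\lambda_{i,n}}{\lambda_{1,n}}\in[1,M],\qquad \kappa=\max_n\frac{\lambda_{1,n}}{\lambda_{M,n}}.$$

### 2.2. MSINR signal reception

Maximizing the signal-to-interference-plus-noise ratio (MSINR) in the multicarrier DS-CDMA model of [1] leads to $R_y=R_s+R_u$ and $R_x=R_s/G+R_u$. Here $R_s$ has rank one and $G\ge2$ is the spreading gain. Thus $\lambda_1\le G$ and $\lambda_2=\dots=\lambda_M=1$.

Suppose that the users are symbol-synchronous and binary, and fix the channel trajectory. Let $y_n$ be the $n$th despread symbol and $x_n$ one of its chips. Each is a linear image of independent signs and Gaussians, so (A1) holds with an absolute $K$. The receiver noise in the other $G-1$ chips gives (A2).

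## 3. GLOBAL ANALYSIS OF THE ADAPTIVE MODIFIED NEWTON ALGORITHM

### 3.1. Algorithm reinterpretation

Let $\mu,\beta\in(0,1)$ be the forgetting factors, and write $\alpha=1-\mu$ and $\gamma=1-\beta$. Algorithm (37) of [1] is

$$\begin{aligned}
P_{n+1}^{-1}&=\mu P_n^{-1}+\alpha x_{n+1}x_{n+1}^H,\\
r_{n+1}&=\beta r_n+\gamma y_{n+1}y_{n+1}^Hw_n,\\
d_{n+1}&=\beta d_n+\gamma|y_{n+1}^Hw_n|^2,\\
w_n&=P_nr_n/m_n,\qquad m_n=(d_n+\Lambda_n)/2,\qquad \Lambda_n=r_n^HP_nr_n/d_n .
\end{aligned}\tag{3}$$

We have only changed units: the variables of [1] are $\alpha P_n$, $\sqrt\alpha\,r_n$, $\alpha d_n$, and $\sqrt\alpha\,w_n$. The initial values $P_0\succ0$, $r_0\ne0$, and $d_0>0$ are arbitrary. If $w_0$ is prescribed separately, time is counted from the first update.

Define

$$\omega_n^2=w_n^HP_n^{-1}w_n=\frac{d_n\Lambda_n}{m_n^2}\le1,\qquad \hat w_n=\frac{w_n}{\omega_n},\qquad \chi_n=\gamma|y_{n+1}^Hw_n|^2 .\tag{4}$$

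Then $d_{n+1}=\beta d_n+\chi_n$. The next lemma shows that $\Lambda_n$ obeys almost the same recursion.

**Lemma 1.** *For every data sequence,*

$$\frac{\beta\Lambda_n+\chi_n}{\mu+\alpha|\hat w_n^Hx_{n+1}|^2}\le\Lambda_{n+1}\le\frac1\mu\Big(\beta\Lambda_n+\chi_n+\gamma\,y_{n+1}^HP_ny_{n+1}\frac{\chi_n}{d_{n+1}}\Big).\tag{5}$$

*In particular, $r_n$ never vanishes.*

*Proof.* See Appendix A. □

### 3.2. Convergence analysis

Expand $w_n=\sum_ia_iu_i$ in $R_{x,n}$-orthonormal generalized eigenvectors. As in [8], we measure the error by

$$S_n(h)=\frac{\sum_{i:\ \lambda_{i,n}\le(1-h)\lambda_{1,n}}|a_i|^2}{\sum_i|a_i|^2}.$$

If every nonprincipal eigenvalue is at most $(1-g)\lambda_{1,n}$, we say that the pencil has gap $g$. In that case $S_n(g)$ is the squared sine of the $R_{x,n}$-angle between $w_n$ and the principal eigenspace.

Fix $0<\delta<1$. Let $L\ge2$ be such that $M,T,\kappa,1/\sigma,1/\delta\le e^L$, and such that $d_0/\lambda_{1,0}$, $\Lambda_0/\lambda_{1,0}$, and the eigenvalues of $P_0R_{x,0}$ lie in $[e^{-L},e^L]$. Put

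$$z=\sqrt{\alpha M}+\nu/\alpha .\tag{6}$$

**Theorem 2.** *Assume (A1)–(A3). There is a constant $C_*$, depending only on $K$, for which the following holds with $Q=C_*L^7$. Let $0<\varepsilon\le1$, and suppose that*

$$Qz\le\varepsilon,\qquad Q\alpha\le\gamma\varepsilon,\qquad Q\gamma\rho\le\min(\varepsilon,1/\kappa).\tag{7}$$

*Then, with probability at least $1-\delta$, the iterates (3) satisfy, for all $Q/\alpha\le n\le T$,*

$$J_n(w_n)-\min J_n\le\varepsilon,\tag{8}$$

$$S_n(h)\le C_*L^3\Big(\frac{z^2}{h^2}+\frac{\gamma\rho}{h}\Big)\quad\text{for all }h\ge\varepsilon .\tag{9}$$

*Proof.* See Appendix B. □

Since $J_n$ is not scale invariant, (8) controls the normalization of $w_n$ as well as its direction.

### 3.3. Optimality

Let $z_*=\max\{\sqrt{M/T},(M\nu)^{1/3}\}$.

**Corollary 3.** *Assume (A1)–(A3), and take $\alpha=\max\{Q/T,(\nu^2/M)^{1/3}\}$, so that $z\le2\sqrt Q\,z_*$. Suppose that $Qz\le1/\kappa$. Each of the following holds with probability at least $1-\delta$, for all $Q/\alpha\le n\le T$.*

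*(i) If $\gamma=\alpha/z$, then $J_n(w_n)-\min J_n\le2Q^{3/2}z_*$.*

*(ii) If all the pencils have gap $g\in[Qz,1]$ and $\gamma=Q\alpha/g$, then $S_n(g)\le8Q^3z_*^2/g^2$.*

*Proof.* Take $\varepsilon=Qz$ in (i) and $\varepsilon=g$ in (ii). In both cases $\gamma=Q\alpha/\varepsilon$, so $Q\gamma\rho\le Q^2z^2/\varepsilon\le Qz$. Hence (7) holds, and Theorem 2 applies. □

The matching lower bound adapts the argument of [10] to our model.

**Theorem 4.** *Let $M\ge2$ and $0<g\le1$. Consider independent samples $x_n\sim\mathcal{CN}(0,I)$ and $y_n\sim\mathcal{CN}(0,I+gu_nu_n^H)$, where the $u_n$ are unit vectors. For every estimator $w\ne0$ there is a sequence $(u_n)$ satisfying (A3) for which*

$$\sin^2\angle(w,u_T)\ge c\min(1,z_*^2/g^2)$$

*with probability at least $1/2$. If $g=\min(1,z_*)$, then on the same event $J_T(w)-\min J_T\ge c\min(1,z_*)$. Here $c>0$ is absolute.*

*Proof.* See Appendix C. □

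These models have $K=2$, $\sigma^2=1/2$, $\kappa\le2$, and gap $g/(1+g)$. Both rates in Corollary 3 are therefore optimal up to powers of $L$.

## 4. PERFORMANCE IN THREE ENVIRONMENTS

*Strong interference.* In Section 2.2, take a fixed channel with $\lambda_1\ge2$. Then $\rho\kappa\le M+G$. If $Q\gamma(M+G)\le1$, $2Q\alpha\le\gamma$, and $2Q\sqrt{\alpha M}\le1$, Theorem 2 with $\varepsilon=1/2$ bounds the squared sine by

$$4C_*L^3\big[\alpha M+\gamma\big(1+(M-1)/\lambda_1\big)\big].$$

For given $\lambda_1$, the number and powers of the interferers enter only through $L$.

*Abrupt change.* Suppose that the pencil jumps at a fixed time. Condition on the state at that time and choose $L$ to cover its mismatch with the new pencil. If (A1)–(A3) and (7) hold afterwards, then (8) and (9) are restored within $Q/\alpha$ samples. This remains true if the old solution has become a saddle point.

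*Known $R_x$.* If $R_x$ is constant and known, one may freeze $P_n=R_x^{-1}$. The factors in (5) that come from updating $P_n$ become 1, and (B.3) below is trivial. Theorem 2 then holds with $\alpha$ as a free parameter. For $R_x=I$, this gives gap-free tracking with $O(M)$ work and memory per sample.

## 5. CONCLUSIONS

Under (A1)–(A3) and (7), the modified Newton recursion acquires and tracks a near-principal generalized eigenvector from every nonzero start. In the regime of Corollary 3, its error is minimax optimal up to logarithms. The constants and logarithmic powers are not optimized, so the theorem does not certify the particular forgetting factors simulated in [1]. Temporally dependent samples and removal of $\kappa$ from (7) remain open.

## APPENDICES

A superscript $+$ denotes the next time step.

## A. PROOF OF LEMMA 1

Since $Pr=mw$ and $2m=d+\Lambda$,

$$(r^+)^HPr^+=\beta^2d\Lambda+2\beta m\chi+\gamma\chi\,y^HPy\le(\beta\Lambda+\chi)d^++\gamma\chi\,y^HPy .$$

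The upper bound follows from $P^+\preceq P/\mu$. Next, $w^Hr^+=\beta m\omega^2+\chi$, so

$$|\hat w^Hr^+|^2=\beta^2d\Lambda+2\beta m\chi+\chi^2/\omega^2\ge(\beta\Lambda+\chi)d^+ .$$

By Cauchy–Schwarz, the left side is at most

$$d^+\Lambda^+\,\hat w^H(P^+)^{-1}\hat w=d^+\Lambda^+(\mu+\alpha|\hat w^Hx|^2).\qquad\square$$

## B. PROOF OF THEOREM 2

We first control the gain $\gamma/m_n$. We then show that $r_n$ acquires a substantial component in the top of the spectrum, and that the lower components contract afterwards.

### B.1. Preliminaries

We may assume $T\ge Q/\alpha$. By (7), $\alpha,\gamma,\varepsilon\ge e^{-L}$ and $\nu\le\alpha/Q\le\gamma/Q^2$. Constants $c,C$ depend only on $K$. The constant $C_*$ is chosen last, so $CL^7/Q$ is as small as needed.

"With high probability" (whp) means with failure probability at most $e^{-C'L}$, where $C'$ can be made large by adjusting constants. We use $O(MT^3)$ such events, so together they have probability at least $1-\delta$.

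We use two standard facts. First, let $\xi_k$ be real martingale differences with $E[e^{|\xi_k|/a_k}\mid\text{past}]\le2$, where $a_k\le a$ is predictable. For $0<s\le c/a$, the conditional mean of $e^{s\xi_k}$ is at most $e^{Cs^2a_k^2}$ [12, Proposition 2.7.1]. Markov's inequality gives, whp, for fixed $s$ and all $i<n$,

$$\sum_{k=i}^{n-1}\xi_k\le Cs\sum_{k=i}^{n-1}a_k^2+CL/s .\tag{B.1}$$

Second, suppose that $F_{k+1}\le(1-a_k)F_k+a_kf+\xi_k$ with $0\le a_k\le1$ and $f\ge0$. If all tail sums $\sum_{k=i}^{n-1}\xi_k$ are at most $\bar\xi\ge0$, summation by parts gives

$$F_n\le F_j\prod_{k=j}^{n-1}(1-a_k)+f+\bar\xi .\tag{B.2}$$

*Sample bounds.* Apply (A1) to each generalized eigenvector and to $w_{n-1}$. Whp, for all $n$,

$$x_n^HR_{x,n}^{-1}x_n\le CLM,\qquad y_n^HR_{x,n}^{-1}y_n\le CL\rho\lambda_{1,n},$$

and $|w_{n-1}^Hx_n|^2$ and $|w_{n-1}^Hy_n|^2$ are at most $CL$ times their conditional means.

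Call step $n$ *good* if $|w_n^Hy_{n+1}|^2$ is at least half its conditional mean. By the Paley–Zygmund inequality, this has conditional probability at least $c$. Hence whp any $\ell=\lceil CL\rceil$ consecutive steps include a good one.

*The inverse covariance.* Whp, for $n\ge N_1=\lceil CL/\alpha\rceil$,

$$\|R_{x,n}^{1/2}P_nR_{x,n}^{1/2}-I\|\le CLz .\tag{B.3}$$

To see this, take coordinates with $R_{x,n}=I$ and write

$$P_n^{-1}=\mu^nP_0^{-1}+\sum_{j<n}\alpha\mu^jx_{n-j}x_{n-j}^H .$$

By (A3), its mean is within $C(\alpha+\nu/\alpha)$ of $I$. In a fixed unit direction, the $j$th summand has subexponential norm at most $C\alpha e^{-\alpha j/2}$. Bernstein's inequality and a $1/4$-net of size $9^{2M}$ bound the fluctuation by $C\sqrt{\alpha(M+L)}+C\alpha(M+L)$. Inverting gives (B.3).

### B.2. Control of the gain

In this subsection, $d_n,\Lambda_n,m_n$ are measured in units of $\lambda_{1,n}$, and $\chi_n$ in units of $\lambda_{1,n+1}$. This replaces $\beta$ by $\beta_n\in[\beta e^{-2\nu},\beta e^{2\nu}]$.

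**Lemma B1.** *On the events of B.1, for $n\ge N_2=\lceil CL^3/\alpha\rceil$,*

$$\frac c{\kappa L}\le d_n\le CL,\qquad|\Lambda_n-d_n|\le CL^2\Big(\frac\alpha\gamma d_n+\gamma\rho\Big).\tag{B.4}$$

*Proof.* For $n\le N_1$ we have $P_n\preceq\mu^{-n}P_0\preceq e^{CL}R_{x,n}^{-1}$. Lemma 1 therefore gives $d_n,\Lambda_n\le e^{CL}$ on this interval, and $\Lambda_{N_1}\ge e^{-CLN_1}$. At all times, $d_n\ge e^{-L-2\gamma n}$.

For $n\ge N_1$, put $\iota=CL\alpha$ and $\Gamma=CL\gamma\rho$. Lemma 1 and B.1 give

$$d^+=\beta_nd+\chi,\qquad e^{-\iota}(\beta_n\Lambda+\chi)\le\Lambda^+\le e^\iota\big(\beta_n\Lambda+\chi+\Gamma\chi/d^+\big).\tag{B.5}$$

Here $e^{-2\gamma}\le\beta_ne^{\pm\iota}\le1-\gamma/2$ and $\chi\le CL\gamma$. At a good step, $\chi\ge\gamma\omega^2/(5\kappa)$. It follows that $d,\Lambda\le e^{CL}$ always, and that $d\le CL$ after $CL/\gamma$ further steps.

*Step 1: $\Lambda\ge d/2$ at some time $n_1\in[N_1,CL^2N_1]$.* Suppose not. On this interval, (B.5) gives

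$$d^+-\Lambda^+\le\beta_n(d-\Lambda)+\iota d^+\le\beta_n(d-\Lambda)+2\iota(d^+-\Lambda^+).$$

Thus $d\le2(d-\Lambda)\le\gamma/(50\kappa)$ after $CL/\gamma$ steps. Since $\omega^2\ge\Lambda/d$, every later good step has $\chi\ge10\Lambda$. So $\Lambda$ at least doubles every $\ell$ steps, and it exceeds $d$ within $CLN_1\ell$ steps. This is a contradiction.

*Step 2: a crude lower bound.* Set

$$s=\min(d,\Lambda),\qquad m_*=\frac1{400\kappa\ell},\qquad\Phi=\ln s-10\ln(m+m_*),\qquad a=\ln\Big(1+\frac\chi{\beta_ns}\Big).$$

Then $\Phi\le CL$ and $\Gamma\le m_*/50$. Also,

$$\ln s^+\ge\ln s-2\gamma+a,\qquad\chi/d^+\le\chi/(\beta_ns+\chi)\le a .$$

Call a step *low* if $s^+\le m_*/100$. At a low step, $\chi\le ae^\iota s^+\le am_*/50$. Hence $m^+\le(1-\gamma/2)m+am_*/20$, and

$$\Phi^+-\Phi\ge-2\gamma+\frac{5\gamma m}{m+m_*}+\frac a2 .$$

Divide a run of low steps into blocks beginning at the good steps. Each block has length at most $\ell$.

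- If a block begins with $m\ge4m_*$, then $m\ge2m_*$ throughout it, and $\Phi$ gains at least $\gamma$ per step.
- Otherwise, $\omega^2\ge s/m$ shows that its first step has $a\ge\ln(1+20\gamma\ell)\ge6\gamma\ell$. The block then gains at least $\gamma\ell$.

Fewer than $\ell$ steps precede the first block. Therefore

$$k\text{ consecutive low steps increase }\Phi\text{ by at least }\gamma k-1.\tag{B.6}$$

Since $\Phi_{n_1}\ge-CL-2\gamma n_1$, a low run starting at $n_1$ ends by time $CL^3/\alpha$. Every later maximal low run starts with $s>m_*/100$, and hence with $\Phi\ge-CL$. By (B.6), it lasts at most $CL/\gamma$ steps and keeps $s\ge e^{-CL}$. Thus $s_n\ge e^{-CL}$ for all $n\ge CL^3/\alpha$.

*Step 3: refinement.* Unroll (B.5) over the last $k=\lceil CL/\gamma\rceil$ steps, all taken after that time. The initial terms contribute at most $\gamma$, and

$$\sum\chi/d^+\le\sum\ln\big(d^+/(\beta_nd)\big)\le CL .$$

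Hence $|\Lambda_n-d_n|\le C\iota kd_n+C\Gamma L$, which is the second claim.

By (7), this is at most $d_n/2+m_*/10$. A new maximal low run starts with $m_*/100<s\le m_*/50$, and so now starts with $m\le m_*$. By (B.6), $s\ge cm_*$ throughout it. Earlier runs end within $CL/\gamma$ steps, which proves the lower bound on $d_n$. □

### B.3. Escape from the lower part of the spectrum

Fix a target time $t$. Recursion (3) is equivariant under changes of basis and rescaling of $y$. We may therefore assume that $R_{x,t}=I$ and that $A=R_{y,t}$ has largest eigenvalue 1. Let $u$ be a unit vector with $Au=u$.

We run the following argument twice, with

$$(\varepsilon_1,\underline d)=\big(1/8,\ c/(\kappa L)\big)\qquad\text{and then}\qquad(\varepsilon_1,\underline d)=(\varepsilon/8,\ c/L).\tag{B.7}$$

Put $N=\lceil CL^3/(\gamma\varepsilon_1)\rceil\le1/\alpha$ and $z_1=CLz$. On the window $[t-2N,t]$ we have $\|R_{y,n}-A\|\le z_1$.

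Let $\theta$ be a small absolute constant, fixed below. Call time $n$ *regular* if

$$\|P_n-I\|\le z_1,\qquad\underline d\le d_n\le CL,\qquad\big|\|r_n\|/d_n-1\big|\le\theta .$$

Write $v=r/\|r\|$ and $\phi=v^HAv$. At a regular time, $w=v+O(\theta)$, $m/d=1+O(\theta)$, and

$$r^+=\beta\big(r+\eta(A+W)r\big),\qquad W=yy^HP-A,\qquad\eta=\frac\gamma{\beta m}\in\Big[\frac{c\gamma}L,\bar\eta\Big],\tag{B.8}$$

where $\bar\eta=2\gamma/\underline d$. With $E_n$ denoting expectation given the past,

$$\|E_nW\|\le3z_1,\qquad E_n\|Wf\|^2\le C\rho\|f\|^2$$

for predictable $f$. For both choices in (B.7), condition (7) gives

$$z_1+\bar\eta\rho\le CL\varepsilon_1/Q .\tag{B.9}$$

Let $\Pi$ be the spectral projector of $A$ for the eigenvalues above $1-\varepsilon_1$. Let $c_0$ be a second small absolute constant. A regular time is *searching* if $\|\Pi v\|<c_0$. At such a time, $|u^Hv|<c_0$ and $\phi\le1-\varepsilon_1/2$.

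**Lemma B2.** *Let $N_0=\lceil CL^2/(\gamma\varepsilon_1)\rceil$, and let $[j,j+N_0]$ lie in the window. Given the past up to $j$, the probability that all these times are searching is at most $3/4$.*

*Proof. Step 1: a second run.* Assume that $j$ is searching. Let $f$ be the orthogonal projection of $u$ onto $w_j^\perp$. Then $|u^Hf|/\|f\|=\|f\|\ge0.99$.

Form a second run, marked by primes, by replacing $y_{j+1}$ with $y_{j+1}+\sigma f/20$ and keeping all other data. By (A2) and Pinsker's inequality, the conditional laws of the runs differ by at most $1/20$ in total variation. It suffices to show that *both* runs keep searching with probability at most $1/4$. Indeed, the probability $p$ in the lemma then satisfies $2p-1/20\le5/4$.

Since $w_j^Hf=0$,

$$d'_{j+1}=d_{j+1},\qquad r'_{j+1}-r_{j+1}=\frac{\gamma\sigma}{20}(y_{j+1}^Hw_j)f .$$

By (A2), $|y_{j+1}^Hw_j|\ge\sigma/10$ except with probability $1/20$. Condition on such a sample and relabel time $j+1$ as 0. From now on the runs share their data and the matrices $P_n$.

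*Step 2: comparison variables.* Define

$$b_n=\sum_{k<n}(\eta_k'-\eta_k),\qquad H_n=\|r_0'-r_0\|\prod_{k<n}\beta(1+\eta_k'),\qquad\psi=\frac H{\|r\|},$$

$$X=\frac{r'-e^{bA}r}H,\qquad Y=\frac{bd}H,\qquad Z=\frac{d'-d}H,\qquad\Delta=\|X\|+|Y|+|Z| .$$

The factor $e^{bA}$ compensates for the difference in accumulated gain. Initially $\|X\|=1$, $|u^HX|\ge0.99$, and $Y=Z=0$. If time 0 is regular, then $\psi_0\ge e^{-CL}$.

Let $\tau_0=CL/\varepsilon_1$. Stop at the first $n$ at which a run is not searching, or $\sum_{k<n}\eta_k\ge\tau_0$, or one of the inequalities

$$\|X\|\le2,\quad|u^HX|\ge\tfrac12,\quad|Y|\le K_1,\quad|Z|\le K_2,\quad|b|\le\tfrac12\tag{B.10}$$

fails. By (B.8), this takes fewer than $N_0$ steps.

Whenever both runs are searching and (B.10) holds,

$$H/2\le|u^Hr'|+2|u^Hr|\le c_0(\|r'\|+2\|r\|)\le c_0(2H+4\|r\|).$$

Hence

$$\psi\le10c_0 .\tag{B.11}$$

We take $c_0=\theta/(10(2+K_1+K_2))$. Before the stopping time we then have $\psi\Delta\le\theta$ and $|b|\le2\theta$. Since $|b^+-b|\le\bar\eta$, the last inequality in (B.10) cannot fail.

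*Step 3: one-step equations.* In this step, $O(\cdot)$ has absolute constants independent of $K_1,K_2,\theta$. Before the stopping time,

$$r'-r=H\big(X+YAv+O(\theta\Delta)\big),\qquad d'-d=HZ .$$

Along the segment between the two states, the function $m=(d+r^HPr/d)/2$ has real gradient $v+O(\theta)$ in $r$ and derivative $O(\theta)$ in $d$. Therefore

$$m'-m=H\big(\phi Y+O(\|X\|+\theta\Delta)\big),\qquad\|w'-w\|=\psi\,O(\|X\|+|Y|+\theta\Delta).$$

Using $\eta'-\eta=-\eta'(m'-m)/m$, we obtain

$$\frac{b^+d}H=(1-\eta\phi)Y+\eta\,O(\|X\|+\theta\Delta),\qquad E_nd^+=\beta d\big(1+\eta\phi+O(\eta\theta)\big).$$

The terms $\pm\eta\phi$ cancel in the product $b^+E_nd^+$. We also have

$$(1+\eta')Z^+=Z+\frac{\eta m}H\big(|y^Hw'|^2-|y^Hw|^2\big).$$

Since $\eta'=\eta(1+O(\theta))$ and $\eta\le\theta$, there is an absolute $C_0$ such that

$$\begin{aligned}
|E_nY^+-(1-\eta)Y|&\le C_0\eta(\|X\|+\theta\Delta),\\
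|E_nZ^+-(1-\eta)Z|&\le C_0\eta(\|X\|+|Y|+\theta\Delta).
\end{aligned}\tag{B.12}$$

Fix $K_1=3C_0+1$ and $K_2=C_0(3+K_1)+1$. Then fix $\theta$ small, with $\theta(2+K_1+K_2)\le1$. The conditional variances of $Y^+$ and $Z^+$ are at most $C\eta^2$.

For $X$, equation (B.8) gives the identity

$$\begin{aligned}
(1+\eta')HX^+={}&(I+\eta'A)HX+\big[(I+\eta'A)e^{bA}-e^{b^+A}(I+\eta A)\big]r\\
&+W(\eta'r'-\eta r)+\eta(I-e^{b^+A})Wr .
\end{aligned}$$

Here $|\eta'-\eta|\le C\eta\psi$, so the bracket has norm at most $C\eta^2\psi$. Also $\|\eta'r'-\eta r\|\le C\eta H$ and $|b^+|\le C\psi$. Consequently

$$X^+=DX+\xi,\quad D=\frac{I+\eta'A}{1+\eta'},\quad\|E_n\xi\|+E_n\|\xi\|^2\le C\eta(z_1+\bar\eta\rho).\tag{B.13}$$

Since $\|D\|\le1$ and $u^HD=u^H$,

$$u^HX^+=u^HX+u^H\xi,\qquad\|X^+\|^2\le\|X\|^2+\big[2\operatorname{Re}(DX)^H\xi+\|\xi\|^2\big].$$

Finally,

$$\ln\frac{\|r^+\|}{\beta\|r\|}\le\eta\phi+\big[\eta\operatorname{Re}v^HWv+\tfrac12\eta^2\|(A+W)v\|^2\big].\tag{B.14}$$

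*Step 4: separation.* Consider $u^H\xi$, the last two bracketed terms, and the martingale increments of $Y$ and $Z$. Up to the stopping time, their predictable parts, the variances of their linear martingale parts, and the means of their quadratic parts sum to at most

$$C\tau_0(z_1+\bar\eta\rho)\le CL^2/Q .$$

By the inequalities of Doob and Markov, all their partial sums have modulus at most $1/10$, with probability at least $9/10$.

On this event, (B.12) and (B.2) give $|Y|\le3C_0+1/5$ and $|Z|\le C_0(3+K_1)+1/5$. The two bounds on $X$ also persist. Thus (B.10) still holds at the stopping time.

If both runs kept searching, we must therefore have stopped with $\sum\eta_k\ge\tau_0$. Using $\sum\eta_k'=\sum\eta_k+b$, (B.14), and $\phi\le1-\varepsilon_1/2$, we get

$$\ln\psi\ge-CL+\varepsilon_1\tau_0/2-2>0,$$

provided the constant in $\tau_0$ is large. This contradicts (B.11). Both runs thus keep searching with probability at most $1/20+1/10<1/4$. □

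### B.4. Contraction after escape

**Lemma B3.** *Whp, if the whole window is regular, then for all $h\ge2\varepsilon_1$,*

$$S_t(h)\le C\big(z_1^2/h^2+L^2\bar\eta\rho/h\big).\tag{B.15}$$

*Moreover, $w_t^HAw_t\ge(1-3\varepsilon_1)\|w_t\|^2$.*

*Proof.* Apply Lemma B2 on $CL$ successive intervals. Whp, a regular window contains a time $j\le t-N$ with $\|\Pi v_j\|\ge c_0$.

Let $\Pi'$ be any spectral projector of $A$, and put $V=\|\Pi'v\|^2$. Note that $\|(\Pi'-V)v\|\le\sqrt V$. The sample bounds give $\|yy^HPv\|^2\le CL^2\rho$. Expanding $\|\Pi'r\|^2/\|r\|^2$ by (B.8) therefore yields

$$V^+-V=2\eta\,v^H(\Pi'-V)Av+\xi+e,\qquad|e|\le C\eta\big(z_1\sqrt V+L^2\bar\eta\rho\big).\tag{B.16}$$

Here $\xi$ is a martingale difference of subexponential scale $C\eta\sqrt V$. We set $\xi=0$ at irregular times, so that (B.1) applies.

*The top component persists.* Take $\Pi'=\Pi$. The first term on the right of (B.16) is then nonnegative.

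Suppose that $V\ge c_0^2/2$ on $[j,n)$. Then $\phi\ge c$ there, so good steps have $\ln(d^+/(\beta d))\ge c\eta$. Since $d^+\ge\beta d$, the gain $\eta$ grows by at most a constant factor in $\ell$ steps. Hence

$$\sum_{k=j}^{n-1}\eta_k\le\ell\bar\eta+C\ell\sum_{k=j}^{n-1}\ln\frac{d_{k+1}}{\beta d_k}\le CL(L+\gamma N)\le CL^4/\varepsilon_1 .$$

Apply (B.1) to $-\xi$, with $s$ a large multiple of $L$. Together with (B.9), this gives

$$V_n\ge c_0^2-c_0^2/4-CL^7/Q\ge c_0^2/2 .$$

By induction, $\|\Pi v\|^2\ge c_0^2/2$ on $[j,t]$.

*The lower components contract.* Now let $\Pi'$ correspond to the eigenvalues at most $1-h$. It suffices to treat the values $h=1-\lambda_i(A)\ge2\varepsilon_1$. The Rayleigh quotient of $\Pi'v$ lies below $\phi$ by at least $(h-\varepsilon_1)\|\Pi v\|^2$. The first term on the right of (B.16) is therefore at most $-4a\eta V$, where $a=c_0^2h/8$.

We have $Cz_1\sqrt V\le aV+Cz_1^2/h$. By (B.1) with $s=ch/\bar\eta$, all interval sums of $\xi-a\eta V$ are at most $CL\bar\eta/h$. Thus (B.2) gives

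$$V_t\le\exp\Big(-2a\sum_{k=j}^{t-1}\eta_k\Big)+C\big(z_1^2/h^2+L^2\bar\eta\rho/h\big).$$

Since $\sum\eta_k\ge c\gamma N/L$, the exponential is at most $\gamma$ and can be absorbed. Passing from $r_t$ to $w_t\propto P_tr_t$ costs a constant factor and an additive $Cz_1^2$. This proves (B.15).

Finally, by (B.9),

$$1-\frac{w_t^HAw_t}{\|w_t\|^2}=\int_0^1S_t(h)\,dh\le2\varepsilon_1+C\big(z_1^2/\varepsilon_1+L^3\bar\eta\rho\big)\le3\varepsilon_1 .\qquad\square$$

### B.5. Completion of the proof

By (B.4) and (7), $|\Lambda_n/d_n-1|\le CL^3/Q$ after time $N_2$. Together with (B.3), this makes every window after $N_2$ regular for the first choice in (B.7). Lemma B3 then shows that the generalized Rayleigh quotient of $w_n$ is at least $\lambda_{1,n}/2$ for all $n\ge N_2+2/\alpha$.

From then on, good steps have $\chi_n\ge c\gamma\lambda_{1,n}$. After $\lceil1/\gamma\rceil$ more steps, $d_n\ge c\lambda_{1,n}/L$. All later windows are regular for the second choice in (B.7), for which $\bar\eta=CL\gamma$. Lemma B3 now gives (9) for $n\ge Q/\alpha$.

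At these times, (B.4) gives $|\Lambda_n/d_n-1|\le CL^3\varepsilon/Q$. By (4) and (B.3), the number $q=w_n^HR_{x,n}w_n$ satisfies $|q-1|\le CL^3\varepsilon/Q$. Since $\min J_n=1-\ln\lambda_{1,n}$,

$$J_n(w_n)-\min J_n\le(q-1-\ln q)-\ln(1-3\varepsilon/8)\le\varepsilon .\qquad\square$$

## C. PROOF OF THEOREM 4

By a volume comparison, the unit ball of $\mathbb C^{M-1}$ contains a $1/4$-separated set $\mathcal F$ with $|\mathcal F|\ge4^{2M-2}$. For $\|a\|\le1$, put $u(a)=(1,a)/\sqrt{1+\|a\|^2}$. Then

$$\tfrac12\|a-a'\|\le\sin\angle(u(a),u(a'))\le\|a-a'\| .$$

Let $\vartheta=c_1\min(1,z_*/g)$ with $c_1$ small. To each $f\in\mathcal F$ assign the path

$$u_n=u\big(\max\{0,\vartheta-(T-n)\nu/g\}\,f\big).$$

Successive covariances differ by at most $\nu$ in norm and are at least $I$, so (A3) holds.

Compare this path with the constant path $u(0)$. Each sample contributes Kullback–Leibler divergence

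$$\frac{g^2}{1+g}\sin^2\angle(u_n,u(0))\le g^2\vartheta^2,$$

and at most $\min(T,1+g\vartheta/\nu)$ samples contribute. For either value of the maximum defining $z_*$, the total is at most $2c_1^2M\le\frac14\ln|\mathcal F|$.

Fano's inequality now shows that every test for $f$ has average error probability at least

$$1-\frac14-\frac{\ln2}{\ln|\mathcal F|}\ge\frac12 .$$

The sine of the angle is a metric on lines, and the endpoints $u_T$ are $\vartheta/8$-separated in it. Hence, for some $f$, $\sin\angle(w,u_T)\ge\vartheta/16$ with probability at least $1/2$. The last claim follows from

$$J_T(w)-\min J_T\ge\frac g{1+g}\sin^2\angle(w,u_T).\qquad\square$$
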